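\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}_R}
\newcommand{\tg}{\tau_{\mathrm{geo}}}
\newcommand{\td}{\tau_{\mathrm{den}}}

\title{Minimax Flow Matching under Noisy Latent Structure:\\
From Fixed Noise to Exact Low-Dimensional Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching (FM) fits a velocity field by regression and samples by
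integrating it. Suppose the target is the output of a $d$-dimensional
$\beta$-H\"older generator plus Gaussian noise of level $\sigma$. Hao and Ji
bounded the integrated velocity risk by $\sigma^{-2}n^{-2\beta/(2\beta+d)}$,
up to logarithms, when $\sigma$ is not too small. They left open the minimax
rate and the limit $\sigma\to0$. We determine the minimax rate, up to
logarithmic factors, for every $\sigma\in[0,1)$ and $\beta>0$, in every ambient
dimension larger than $d/(\beta\wedge1)$. For $\beta\ge1$ it passes from
$\sigma^{1-d}/n$ at large noise to
$n^{-\beta/d}\vee n^{-(2\beta-1)/(2\beta+d-2)}$ at zero noise. The rate is
attained by penalized FM over ReLU networks on dyadic time intervals, without
knowledge of the noise level, latent dimension or smoothness. The main tool is
an approximation theorem whose network size depends only polylogarithmically on
how concentrated the latent posterior is. After an explicit smoothing of the
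learned field, its ODE converges in $W_1$ uniformly in $\sigma$.
\end{abstract}

\section{Introduction}

Flow Matching (FM) trains a generative ODE by least squares
\citep{lipman,albergo,liu}. The regression function is the velocity of an
interpolation between a Gaussian source and the target, and the excess risk is
the time-integrated squared error of the fitted velocity. The basic statistical
question is how small this risk can be made with $n$ observations.

For smooth densities on a cube, nearly optimal guarantees for FM are available
\citep{fukumizu,gaoB}. For data supported exactly on a low-dimensional set,
rates governed by the intrinsic dimension are known for diffusion models
\citep{tang24,azangulov} and for FM \citep{kumar,chakraborty}. Among these
results, those that benefit from smoothness require a regular manifold and a
density bounded from below.

\citet{yakovlev} removed these requirements for score matching by studying the
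model
\begin{equation}\label{eq:model}
X_1=g^*(U)+\sigma\xi,\qquad U\sim\operatorname{Unif}([0,1]^d),\qquad
\xi\sim\mathcal N(0,I_D),
\end{equation}
where $g^*$ is only assumed $\beta$-H\"older. \citet[Theorem~4.5]{hao} analyzed
FM in this model. Up to logarithms and a polynomial in $D$, they proved the risk
bound $\sigma^{-2}n^{-2\beta/(2\beta+d)}$, under conditions that force
$\sigma^2\gtrsim n^{-1/(2\beta+d)}$. They list as open the minimax rate for this
class and risk, vanishing noise, unknown dimension and smoothness, and finite
auxiliary sampling.

We settle these questions for the velocity risk, up to logarithms. Put
$\tg=n^{-\beta/d}$ and, for $\beta\ge1$, $\td=n^{-1/(2\beta+d-2)}$. For
$\beta\ge1$ and $D>d$, the minimax rate is
\begin{equation}\label{eq:phases}
\rho_n(\sigma)=
\begin{cases}
n^{-1}\sigma^{1-d},&\sigma\ge\td,\\[2pt]
n^{-\frac{2\beta-1}{2\beta+d-2}},&\sigma\le\td,\quad d\le2\beta,\\[2pt]
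n^{-\frac{2\beta}{2\beta+d}}\,\sigma^{-\frac{d-2\beta}{2\beta+d}},
 &\tg\le\sigma\le\td,\quad d>2\beta,\\[2pt]
n^{-\frac\beta d},&\sigma\le\tg,\quad d>2\beta.
\end{cases}
\end{equation}
For $\beta<1$ and $D>d/\beta$, it is
$\rho_n(\sigma)=n^{-1}(\sigma\vee\tg)^{1-d/\beta}$.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{Approximation at every noise level.}
A ReLU network with polylogarithmically many parameters per latent cell and
output coordinate approximates the velocity, even when the cells are much larger
than the noise (Theorem~\ref{thm:approx}). The generator may fold, cross itself
or lose rank.

\item \textbf{Minimax velocity estimation.}
One penalized FM estimator attains $\rho_n(\sigma)$ up to logarithms, for all
$(\sigma,d,\beta)$ at once (Theorem~\ref{thm:upper}). A single auxiliary draw
per observation and time interval suffices. We prove the matching lower bound
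for all estimators (Theorem~\ref{thm:lower}).

\item \textbf{Transport uniformly in the noise.}
The ODE of a smoothed version of the estimator satisfies a $W_1$ bound with no
Lipschitz constant in it (Theorem~\ref{thm:flow}). For fixed $\sigma>0$, the
$W_2$ rate of \citet{hao} improves to $n^{-1/2}$ up to logarithms
(Proposition~\ref{prop:w2}).
\end{itemize}

\subsection{Other Related Work}

\paragraph{Gaussian mixtures.}
At fixed $\sigma$ and $D$, nearly parametric rates are expected from the theory
of Gaussian mixtures \citep{ghosal,saha}; see also the analyticity results of
\citet{yakovlev} and \citet{gaoA}. We borrow moment matching from this
literature, with the $\chi^2$ comparison of \citet{wu}. The new content of
\eqref{eq:phases} is the joint dependence on $n$ and $\sigma$.
\citet{ymp} study implicit score matching for noisy low-dimensional data.

\paragraph{Multiscale analysis and lower bounds.}
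Separate networks on dyadic time intervals were used by \citet{oko}, and for FM
by \citet{fukumizu} and \citet{gaoB}. The exponent in the second line of
\eqref{eq:phases} also arises in the last two papers, in upper bounds for
densities of smoothness $\beta-1$ bounded below on a $d$-dimensional cube.
\citet{dou} prove lower bounds for score estimation of such densities.
Perturbing the support and the density separately is standard in manifold
problems; see \citet{tang23}.

\section{Problem Setup and Preliminaries}

\subsection{Notation and conventions}

The norm $\|\cdot\|$ is Euclidean, also for tensors, and $\cB(0,R)$ is the
closed ball. The density of $\mathcal N(0,\tau^2I_D)$ is $\varphi_\tau$, and $Z$
denotes a standard Gaussian vector. Throughout, $n\ge2$ and
\[
\alpha=\beta\wedge1,\qquad r_\beta=\lceil\beta\rceil-1,\qquad
\Lambda=\log(enD),\qquad R=12\sqrt{D\Lambda}.
\]
Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$
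depend only on $(d,\beta)$. They may change from line to line.

\subsection{Noisy latent Flow Matching}

\paragraph{Model and risk.}
Let $\cG$ be the set of maps $g:[0,1]^d\to\cB(0,1)\subset\R^D$ with the
following property. Each coordinate has partial derivatives of orders
$1,\dots,r_\beta$ bounded by $H$, and those of order $r_\beta$ are
$(\beta-r_\beta)$-H\"older with constant $H$ for $\|\cdot\|_\infty$.\footnote{For
integer $\beta$, this class contains that of \citet{hao} after $H$ is multiplied
by $d$. For $\beta\ge1$ our lower bound uses smooth generators, so all results
hold under either convention.}
We observe independent copies $X_{1,1},\dots,X_{1,n}$ of \eqref{eq:model}, with
$g^*\in\cG$ and $\sigma\in[0,1)$. Let $X_0\sim\mathcal N(0,I_D)$, with
$X_0,U,\xi$ independent. Put $X_t=(1-t)X_0+tX_1$, and write $\pi_t$ for its law
and, when $t<1$, its density. The population velocity and the risk on
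$I\subset[0,1]$ are
\[
v^*(x,t)=\E[X_1-X_0\mid X_t=x],\qquad
\cR_I(v)=\int_I\|v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2\,dt .
\]
The risk studied by \citet{hao} is $\cR=\cR_{[0,1]}$.

\paragraph{Posterior and score representations.}
For a probability measure $\mu$ on $\cB(0,2)$, let $v^\mu$ be the velocity
obtained when $g^*(U)$ is replaced by $G\sim\mu$. Set
\[
q_t=(1-t)^2+\sigma^2t^2,\qquad a_t=\frac{t\sigma^2-(1-t)}{q_t},\qquad
b_t=\frac{1-t}{q_t},\qquad p_s^\mu=\mu*\varphi_{\sqrt{\sigma^2+s^2}},
\]
and $m_t^\mu(x)=\E[G\mid tG+\sqrt{q_t}Z=x]$. We omit the superscript on $m_t$
and $p_s$ when $\mu$ is the law $\mu^*$ of $g^*(U)$.

\begin{lemma}[Population identities]\label{lem:pop}
For $t\in[0,1)$ we have $v^\mu(x,t)=a_tx+b_tm_t^\mu(x)$, and $\nabla m_t^\mu$ is
$t/q_t$ times the posterior covariance of $G$. With $s=s(t)=(1-t)/t$ and
$\mathsf s_v(y,s)=(t/s)\{v(ty,t)-y\}$, we have
$\mathsf s_{v^\mu}=\nabla\log p_s^\mu$ and
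\begin{equation}\label{eq:score}
\cR_I(v)=\int_{s(I)}s^2\int\|\mathsf s_v(y,s)-\nabla\log p_s(y)\|^2
p_s(y)\,dy\,ds .
\end{equation}
\end{lemma}

These identities are standard; compare \citet[Lemma~2.1]{hao}.
Appendix~\ref{app:pop} checks them, including the case $\sigma=0$.

\paragraph{Time intervals and rates.}
Let $J=\lceil\log_2n\rceil$, $t_j=1-2^{-j}$ and $I_j=[t_j,t_{j+1})$ for
$0\le j<J$. The effective noise level on $I_j$ is $\tau_j=\sigma\vee|I_j|$.
Define
\begin{equation}\label{eq:rate}
\bar E_n(\tau)=1\wedge\frac{(n/\tau^2)^{d/(2\beta+d)}}n,\qquad
E_n(\tau)=\bar E_n(\tau)\wedge\frac{\tau^{-d/\alpha}}n,\qquad
\rho_n(\sigma)=\sup_{\tau\in(0,1],\ \tau\ge\sigma}\tau E_n(\tau).
\end{equation}
We have $E_n=1$ on $(0,\tg]$. If $\beta\le1$, then $E_n(\tau)=\tau^{-d/\beta}/n$
on $[\tg,1]$. If $\beta\ge1$, then $E_n=\bar E_n$ on $[\tg,\td]$ and
$E_n(\tau)=\tau^{-d}/n$ on $[\td,1]$. On each piece $\tau E_n(\tau)$ is a power
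of $\tau$, increasing on the first and nonincreasing on the last. The supremum
is therefore attained at $\sigma\vee\tg$ or, when $\beta>1$ and $\sigma\le\td$,
possibly at $\td$. This gives the formulas of the introduction.

\subsection{Neural network class}

Let $\mathrm{NN}(L,S)$ be the set of ReLU networks $\R^{D+1}\to\R^D$ with at
most $L$ affine layers and at most $S$ nonzero parameters, each of modulus at
most $2^L$. Let $\clip$ be the projection onto $\cB(0,R)$. Our velocity classes
are
\[
\cV(L,S)=\bigl\{(x,t)\mapsto\clip f(\clip x,t):\ f\in\mathrm{NN}(L,S)\bigr\}.
\]
They do not involve $\sigma$.

\section{Neural Approximation of the Population Velocity}

Put $A=C_0(1+H)\sqrt D$, where $C_0=C_0(d,\beta)\ge1$ is sufficiently large.

\begin{theorem}[Approximation at every noise level]\label{thm:approx}
Let $g^*\in\cG$, $\sigma\in[0,1)$ and $0\le j<J$. Let $k\ge0$ and $N\ge1$ be
integers with $K:=\binom{D+k}kN^d\le n$ and
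\begin{equation}\label{eq:adm}
AN^{-\beta}\le1\quad\text{if }k=0,\qquad\qquad
AN^{-\alpha}\le\tau_j\quad\text{if }k\ge1 .
\end{equation}
Then there are $L\lesssim\Lambda^c$, $S\lesssim DK\Lambda^c$ and $v\in\cV(L,S)$
such that
\[
\cR_{I_j}(v)\lesssim|I_j|\Bigl\{\bigl(AN^{-\beta}/\tau_j\bigr)^{2k+2}
+n^{-1}\Bigr\}.
\]
The constants do not depend on $k$.
\end{theorem}

Appendix~\ref{app:approx} contains the proof.

\paragraph{Cells larger than the noise.}
For $k=0$, condition \eqref{eq:adm} does not involve the noise. This matters
because, for $\beta>1$ and $\tau_j\ll\td$, the optimal cells are much larger than
$\tau_j$. \citet{yakovlev} and \citet{hao} reduce the posterior mean on a cell to
integrals of the exponential of a polynomial. They then take cells so small that
this polynomial has bounded oscillation. On our cells the oscillation can be a
power of $n$, and the polynomial can have degenerate maxima. The next result
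handles this.

\begin{proposition}[Polynomial log-partition functions]\label{prop:logpart}
Let $T(u)=(u^\gamma)_{|\gamma|\le2r_\beta}$ be the vector of monomials, and let
$\Phi(\theta)=\log\int_{[0,1]^d}e^{\langle\theta,T(u)\rangle}du$. For every
$\eta\in(0,1/2]$, some ReLU network approximates $\Phi$ and $\nabla\Phi$ within
$\eta$ on $\{\|\theta\|_\infty\le1/\eta\}$. Its depth, its number of parameters
and the logarithm of its weight bound are $\lesssim\log^c(1/\eta)$.
\end{proposition}

The proof uses the stability of constructible functions under integration
\citep{clr,cm}. Exponential rates for ReLU approximation of analytic functions
are known \citep{opschoor}, and \citet{kinn} use o-minimality to obtain algebraic
rates for definable sets.

\paragraph{Proof sketch.}
We replace $\mu^*$ by a mixture $\mu$ of polynomial images of the cube. For
$k=0$ these are the local Taylor polynomials, as in \citet{yakovlev}. For
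$k\ge1$ they are points, chosen to match moments up to order $k$ in the Taylor
remainder. We measure the error by
\[
\cD_\tau(\mu)=\sup_{\tau'\ge\tau}(\tau'/\tau)^2\,
\KL(\mu^**\varphi_{\tau'}\,\|\,\mu*\varphi_{\tau'}).
\]
The following bound localizes in time the entropy argument of
\citet[Proposition~3.2]{hao}; see also \citet{gaoB}.

\begin{proposition}[Stability on one interval]\label{prop:stab}
Every probability measure $\mu$ on $\cB(0,2)$ satisfies
$\cR_{I_j}(v^\mu)\le4|I_j|\,\cD_{\tau_j}(\mu)$.
\end{proposition}

Finally, $m_t^\mu$ is a softmax average over the pieces of $\mu$. Its logits are
values of $\Phi$ and its terms are linear in $\nabla\Phi$, so
Proposition~\ref{prop:logpart} turns it into a network.

\section{Generalization and Minimax Optimality}

\paragraph{The estimator.}
Fix $M\in\{1,2,\dots,\infty\}$. For each interval $I_j$ and each observation,
draw $M$ independent pairs
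$(X_{0,ib},T_{ib})\sim\mathcal N(0,I_D)\otimes\operatorname{Unif}(I_j)$, and set
\[
\widehat{\mathcal L}_j(v)=\frac1{nM}\sum_{i=1}^n\sum_{b=1}^M
\bigl\|X_{1,i}-X_{0,ib}-v\bigl((1-T_{ib})X_{0,ib}+T_{ib}X_{1,i},\,T_{ib}\bigr)
\bigr\|^2 .
\]
For $M=\infty$ the average over $b$ is an exact expectation, as in \citet{hao}.
On $I_j$, let $\widehat v$ be the field of a measurable minimizer of
\begin{equation}\label{eq:erm}
\widehat{\mathcal L}_j(v)+\operatorname{pen}(L,S),\qquad
\operatorname{pen}(L,S)=C_{\rm pen}\frac{R^2SL^2\Lambda}n,
\end{equation}
over $1\le L,S\le n$ and $v\in\cV(L,S)$. Here $C_{\rm pen}$ is a sufficiently
large universal constant, and the minimum exists because the parameter sets are
compact. On $[t_J,1]$, put $\widehat v=0$. The estimator uses none of
$\sigma,d,\beta,H$.

\subsection{Error Decomposition}

The next lemma is a model selection bound of the usual kind \citep{bbm}.

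\begin{lemma}[Oracle inequality]\label{lem:oracle}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $j<J$,
$L,S\ge1$ and $v\in\cV(L,S)$,
\[
\cR_{I_j}(\widehat v)\lesssim\cR_{I_j}(v)
+|I_j|\frac{D\Lambda}n\bigl\{SL^2\Lambda+\log(1/\delta)\bigr\}.
\]
\end{lemma}

\subsection{Upper and Lower Bounds}

\begin{theorem}[Velocity learning at every noise level]\label{thm:upper}
Let $g^*\in\cG$, $\sigma\in[0,1)$, $n\ge2$ and $\delta\in(0,1)$. With
probability at least $1-\delta$,
\[
\int_0^1\|\widehat v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2\,dt
\lesssim\mathsf B+\frac{D\Lambda\log(1/\delta)}n
\]
holds simultaneously for the following values of $\mathsf B$.
\begin{enumerate}
\item[(a)] $\mathsf B=C'\Lambda^{D+c}\rho_n(\sigma)$, where $C'$ depends only on
$(d,\beta,D,H)$.
\item[(b)] $\mathsf B=D^2(1+H)^{\frac{2d}{2\beta+d}}\Lambda^c\,
n^{-\frac{2\beta}{2\beta+d}}(\sigma\vee\tg)^{-\frac{(d-2\beta)_+}{2\beta+d}}$.
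\item[(c)] $\mathsf B=\{D(2+H)\Lambda\}^{c_\kappa}\rho_n(\sigma)$, provided that
$\beta>1$, $d\ge2$ and $\sigma\le n^{-\kappa}$ with $\kappa>0$. Here $c_\kappa$
depends only on $(d,\beta,\kappa)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $D>d/\alpha$ and $H>0$. There is $c'=c'(d,\beta,D,H)>0$ such that, for all
$n\ge2$ and $\sigma\in[0,1)$,
\[
\inf_{\check v}\ \sup_{g^*\in\cG}\ \E\,\cR(\check v)\ge c'\rho_n(\sigma).
\]
The infimum is over all estimators, which may be randomized and may know
$\sigma,d,\beta,H$.
\end{theorem}

Since $\rho_n\ge1/n$, integrating (a) over $\delta$ gives the same rate in
expectation. Thus $\rho_n(\sigma)$ is the minimax rate up to logarithms,
uniformly in $\sigma$.

\paragraph{Comparison with the earlier bound.}
Fix $D$ and $H$. The conditions of \citet{hao} imply
$\sigma\gtrsim n^{-\alpha/(2\beta+d)}$. In that range their bound exceeds
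$\rho_n(\sigma)$ by a factor of at least
\[
n^{d/(2\beta+d)}\sigma^{d/\alpha-3}\gtrsim n^{(d\wedge3\alpha)/(2\beta+d)}.
\]
The gain is therefore a power of $n$ wherever their theorem applies.

Part (b) is the direct counterpart of their bound when $D$ grows. It has no
scale conditions and a power of $1/\sigma$ smaller than one. Its prefactor is
$D^2$, where theirs is $D^{5/2+c_{\rm arch}}$ for an exponent
$c_{\rm arch}(d,\beta)$. Together with Theorem~\ref{thm:lower}, it shows that
their rate $n^{-2\beta/(2\beta+d)}$ is attainable uniformly in $\sigma$ if and
only if $d\le2\beta$. Part (c) gives the optimal rate with polynomial dependence
on $D$. For $\beta>1$ and $d\ge2$, it covers all three low-noise regimes in
\eqref{eq:phases}.

\paragraph{Proof sketch.}
On $I_j$, Theorem~\ref{thm:approx} and Lemma~\ref{lem:oracle} give risk
$|I_j|\bar E_n(\tau_j)$ with $k=0$, and risk $|I_j|\tau_j^{-d/\alpha}/n$ with
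$k\asymp\log n$. The penalty selects the better of the two, and summing over $j$
gives \eqref{eq:rate}.

For the lower bound we add bumps of height $a$ to a base generator. If the bumps
cannot be detected, the times with $(1-t)/t\in[h,2h]$ contribute risk of order
$a^2/h$, for a suitable $h\ge\sigma$. A bump can be undetectable because its cell
contains no observation ($h=\tg$), because the noise hides it ($h=\sigma$), or
because it only moves mass along the support ($h=\td$). The proofs are in
Appendices~\ref{app:gen} and~\ref{app:lower}.

\section{Distributional Convergence of the Learned Flow}

\subsection{Transport uniformly in the noise}

Gr\"onwall's inequality costs a factor $e^{C/\sigma^2}$ in
\citet[Theorem~5.2]{hao}. We avoid it by controlling the divergence of the error,
as is done in total variation analyses of the probability flow \citep{huang,cai}.
A fixed linear filter provides this control.

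Let $\ell=\lceil4\Lambda\rceil$ and $\theta_i=\cos\frac{(2i-1)\pi}{4\ell}$ for
$1\le i\le2\ell$. Let $w_i$ be the value at $0$ of the $i$th Lagrange basis
polynomial for these nodes. The nodes are the zeros of the Chebyshev polynomial
of degree $2\ell$, whose derivative has modulus at least $2\ell$ at each of them.
Hence
\begin{equation}\label{eq:cheb}
|\theta_i|\ge\frac1{2\ell},\qquad|w_i|\le\frac1{2\ell|\theta_i|}\le1,\qquad
\sum_iw_i\theta_i^l=\mathbf 1_{\{l=0\}}\quad(0\le l<2\ell).
\end{equation}
With $h_t=(1-t)/(16R^2)$, define
\[
\mathsf K_tf(x)=\sum_iw_i\,\E f(x+\theta_ih_tZ),\qquad
\widetilde v(\cdot,t)=\mathsf K_t\widehat v(\cdot,t).
\]
The field $\widetilde v$ is bounded by $2\ell R$, has bounded spatial
derivatives, and vanishes for $t\ge t_J$. Let $\widetilde\pi_1$ be the law at
time one of its ODE started from $\pi_0$.

\begin{theorem}[Wasserstein convergence at every noise level]\label{thm:flow}
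For all $g^*\in\cG$ and $\sigma\in[0,1)$,
\begin{equation}\label{eq:w1}
W_1(\widetilde\pi_1,\pi_1)\lesssim D^2\Lambda^5\Bigl(\int_0^1
\|\widehat v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}\,dt+\frac1n\Bigr).
\end{equation}
Consequently, with probability at least $1-1/n$ and with $C'=C'(d,\beta,D,H)$,
\[
W_1(\widetilde\pi_1,\pi_1)\lesssim
\min\Bigl\{D^3(1+H)\Lambda^cn^{-\frac\beta{2\beta+d}},\ \
C'\Lambda^{D/2+c}\sup_{\tau\in(0,1],\ \tau\ge\sigma}\tau\sqrt{E_n(\tau)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Condition on $\widehat v$. Let $F$ be smooth and $1$-Lipschitz. Let $F_t(x)$ be
the value of $F$ at the endpoint of the $\widetilde v$-trajectory that is at $x$
at time $t$. Then $\partial_tF_t+\langle\widetilde v,\nabla F_t\rangle=0$ and
$|F_t-F|\le2\ell R(1-t)$. Differentiating $\E F_t(X_t)$ gives
\[
\int F\,d\pi_{t_J}-\int F\,d\widetilde\pi_1
=\int_0^{t_J}\!\!\int\langle\nabla F_t,\,v^*-\widetilde v\rangle\,d\pi_t\,dt .
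\]
Write $F_t=F+(F_t-F)$ and integrate the second term by parts, which the Gaussian
tails of $\pi_t$ permit. The inner integral then has modulus at most
$2\ell R\,\mathsf N_t(\widetilde v-v^*)$, where
\[
\mathsf N_t(f)=\int\|f\|\,d\pi_t+(1-t)\int|\nabla\cdot(\pi_tf)|\,dx .
\]
Lemma~\ref{lem:filter} bounds this quantity. Together with
$W_1(\pi_{t_J},\pi_1)\le\E\|X_1-X_0\|/n$ and Kantorovich duality, it proves
\eqref{eq:w1}.

The integral over $I_j$ in \eqref{eq:w1} is at most
$(|I_j|\cR_{I_j}(\widehat v))^{1/2}$, and the integral over $[t_J,1]$ is
$\lesssim\sqrt D/n$. Apply \eqref{eq:block1} and \eqref{eq:block2} with
$\delta=1/n$, and use $|I_j|\le\tau_j$ and
$\tau\bar E_n(\tau)^{1/2}\le n^{-\beta/(2\beta+d)}$.
\end{proof}

For $\beta\ge1$ and $d\ge2$, the supremum equals
$n^{-1/2}(\sigma\vee\td)^{1-d/2}$. At $\sigma=0$ this is
$n^{-\beta/(2\beta+d-2)}$, the order of the $W_1$ lower bound of \citet{lee} for
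H\"older generators.

\subsection{Quadratic transport at fixed noise}

If $\sigma>0$ is known, the argument of \citet[Theorem~5.2]{hao} applies with no
filter. Put $\gamma(t)=|a_t|+4tb_t/q_t$.

\begin{proposition}\label{prop:w2}
Let $\sigma>0$, and restrict \eqref{eq:erm} to fields with
$\|v(x,t)-v(x',t)\|\le\gamma(t)\|x-x'\|+2/n$ for all $x,x'$ and $t\le t_J$. Then
Theorem~\ref{thm:upper} still holds, and the terminal law $\widehat\pi_1$ of the
ODE of $\widehat v$ satisfies
\[
W_2^2(\widehat\pi_1,\pi_1)\le e^{2+8/\sigma^2}\{\cR(\widehat v)+4n^{-2}\}.
\]
\end{proposition}

\begin{proof}
Each comparator built in Theorem~\ref{thm:approx} is uniformly within $1/n$ of a
field $\clip v^\mu(\clip x,t)$ for $t\le t_J$. That field is
$\gamma(t)$-Lipschitz by Lemma~\ref{lem:pop}. The comparators therefore satisfy
the restriction, and the proof of Theorem~\ref{thm:upper} is unchanged.

Both ODEs have spatially Lipschitz fields, and the flow of $v^*$ has marginals
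$\pi_t$ \citep[Lemma~5.1]{hao}. Start the two flows at the same Gaussian point.
Their mean squared distance $\Delta_t$ satisfies
\[
\Delta_t'\le\{2+2\gamma(t)\}\Delta_t
+\|\widehat v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2+4n^{-2}.
\]
Since $|a_t|\le2/\sigma$ and $\int_0^1tb_tq_t^{-1}dt=1/(2\sigma^2)$, we have
$\int_0^1\gamma\le4/\sigma^2$. Gr\"onwall's inequality finishes the proof.
\end{proof}

\section{Discussion and Conclusion}

In the noisy latent model, the minimax velocity risk is set by the hardest
smoothing scale above $\sigma$. For smooth generators this is the noise level
itself, the resolution $\td$ of the density, or the resolution $\tg$ of the
support. Penalized FM attains the resulting rate without knowing which case
holds.

Several questions remain. Our logarithmic factors are not sharp, and the exponent
in Proposition~\ref{prop:logpart} is not explicit. In
Theorem~\ref{thm:upper}(a) the power of the logarithm grows with $D$, and we do
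not claim optimal dependence on $D$ in (b) or (c). The estimator is a global
minimizer with one network per time interval, and we say nothing about how to
compute it. The transport bound that is uniform in $\sigma$ concerns $W_1$ and
the exact flow of the filtered field. We do not prove a uniform $W_2$ analogue or
a discretization bound.

\appendix

\section{Population Identities and Tail Bounds}\label{app:pop}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
For $t<1$ we have $q_t>0$, also when $\sigma=0$. Given $G$, the pair
$(X_1-X_0,X_t)$ is Gaussian, and $\E[X_1-X_0\mid X_t,G]=G+a_t(X_t-tG)$. Since
$1-ta_t=b_t$, the formula for $v^\mu$ follows. The posterior of $G$ is
proportional to
\begin{equation}\label{eq:post}
\exp\bigl\{(t\langle x,z\rangle-t^2\|z\|^2/2)/q_t\bigr\}\,\mu(dz),
\end{equation}
and differentiating its mean gives the covariance formula. Next,
$\sigma^2+s^2=q_t/t^2$, so $X_t/t$ has density $p_s^\mu$ and
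$\nabla\log p_s^\mu(y)=t^2\{m_t^\mu(ty)-y\}/q_t$. Hence
$v^\mu(ty,t)=y+(s/t)\nabla\log p_s^\mu(y)$. The substitution $dt=-t^2ds$ gives
\eqref{eq:score}.
\end{proof}

Since $R-1-\sqrt{2D}\ge9\sqrt\Lambda$, Gaussian concentration gives
\begin{equation}\label{eq:tail}
\Pr(1+\sqrt2\|Z\|>R+z)\le e^{-20\Lambda-z^2/4},\qquad z\ge0 .
\end{equation}
Put $Y=X_1-X_0$ and $\zeta=\|Y-\clip Y\|$. Both $\|Y\|$ and $\|X_t\|$ are
stochastically dominated by $1+\sqrt2\|Z\|$. Therefore, with universal constants,
\begin{equation}\label{eq:zeta}
\E\zeta^2\lesssim1/n,\qquad\E e^\zeta-1\lesssim1/n,\qquad
R^2\Pr(\|X_t\|>R)\lesssim1/n .
\end{equation}
Also $\|v^*(\cdot,t)\|_{L^2(\pi_t)}^2\le\E\|Y\|^2\le1+2D$, so we always have
\begin{equation}\label{eq:trivial}
\cR_{I_j}(\widehat v)\lesssim|I_j|D\Lambda,\qquad
\cR_{[t_J,1]}(\widehat v)\lesssim D/n .
\end{equation}
For $t\le t_J$ we have $1-t\ge1/(2n)$, and thus $1/q_t\le4n^2$ and
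$|a_t|,b_t\le3n$.

\section{Proofs for Neural Approximation}\label{app:approx}

A \emph{polynomial mixture with $K'$ pieces} is a probability measure
$\sum_{i\le K'}w_i\operatorname{Law}(P_i(U))$, where each
$P_i:[0,1]^d\to\cB(0,2)$ is a polynomial of degree at most $r_\beta$. Constant
polynomials are allowed.

\subsection{Proof of the approximation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\mu$ be the mixture of Lemma~\ref{lem:surrogate} for $\tau=\tau_j$. Let $f$
be its network from Lemma~\ref{lem:mixture}, and put
$v(x,t)=\clip f(\clip x,t)$. The distance from $v^*(X_t,t)$ to $\cB(0,R)$ is at
most $\E[\zeta\mid X_t]$, and $\clip$ is nonexpansive. Hence, at $(X_t,t)$ with
$t\in I_j$,
\[
\|v-v^*\|\le n^{-1}+\|v^\mu-v^*\|+\E[\zeta\mid X_t]
+2R\,\mathbf 1_{\{\|X_t\|>R\}} .
\]
By \eqref{eq:zeta}, $\cR_{I_j}(v)\lesssim\cR_{I_j}(v^\mu)+|I_j|/n$.
Proposition~\ref{prop:stab} completes the proof.
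\end{proof}

\subsection{Latent surrogates and stability}

\begin{lemma}[Surrogate mixtures]\label{lem:surrogate}
Let $k,N$ satisfy \eqref{eq:adm}, and put $\tau=\tau_j$ and
$\lambda=AN^{-\beta}/\tau$. There is a polynomial mixture $\mu$ with
$\lesssim\binom{D+k}kN^d\Lambda^d$ pieces such that
$\cD_\tau(\mu)\lesssim\lambda^{2k+2}+1/n$.
\end{lemma}

\begin{proof}
Divide $[0,1]^d$ into $N^d$ equal cubes $Q$. Let $\bar g_Q$ be the mean of $g^*$
on $Q$. Let $P_Q$ be the Taylor polynomial of degree $r_\beta$ at the center of
$Q$, shifted by a constant so that its mean on $Q$ is $\bar g_Q$. If $C_0$ is
large enough, Taylor's theorem gives, on $Q$,
\[
\|g^*-P_Q\|\le AN^{-\beta},\qquad\|P_Q-\bar g_Q\|\le AN^{-\alpha}.
\]

\emph{Case $k=0$.} Let $\mu$ be the law of $P_Q(U)$, where $Q$ is the cube
containing $U$. After rescaling each cube, $\mu$ is a polynomial mixture with
$N^d$ pieces. Convexity of relative entropy gives
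$\KL(\mu^**\varphi_{\tau'}\|\mu*\varphi_{\tau'})\le A^2N^{-2\beta}/(2\tau'^2)$.

\emph{Case $k\ge1$.} On $Q$, write $V=(g^*-\bar g_Q)/\tau=P+\varrho$, where
$P=(P_Q-\bar g_Q)/\tau$. Then $\|P\|\le1$ and $\|\varrho\|\le\lambda\le1$. Choose
$1\le l_0\lesssim\Lambda$ with $\sum_{l>l_0}4^l/l!\le1/n$. Consider the
continuous functions
\[
u^\gamma\varrho(u)^\iota,\qquad
\gamma\in\mathbb Z_+^d,\ |\gamma|\le r_\beta l_0,\qquad
\iota\in\mathbb Z_+^D,\ |\iota|\le k .
\]
By Carath\'eodory's theorem, some probability measure $\nu_Q$ on the closed cube
gives them the same integrals as $\operatorname{Unif}(Q)$ and has at most
$\binom{D+k}k(r_\beta l_0+1)^d$ atoms.

Let $\Delta_l$ be the difference between the integrals of $V^{\otimes l}$ under
these two measures. Expand $(P+\varrho)^{\otimes l}$ into $2^l$ terms. For
$l\le l_0$, the terms with at most $k$ factors $\varrho$ have equal integrals,
and the others have norm at most $\lambda^{k+1}$. Thus
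$\|\Delta_l\|\le2^{l+1}\lambda^{k+1}$ for $l\le l_0$, while
$\|\Delta_l\|\le2^{l+1}$ for all $l$. Moreover, $V$ has mean zero under both
measures.

Let $\vartheta=\tau/\tau'\le1$. Let $f$ and $f'$ be the densities of
$\vartheta V+Z$ under $\operatorname{Unif}(Q)$ and $\nu_Q$. Since $V$ is centered
and $\|V\|\le2$, Jensen's inequality gives $f'\ge e^{-2}\varphi_1$. Using
$\int\varphi_1(y-z)\varphi_1(y-z')\varphi_1(y)^{-1}dy=e^{\langle z,z'\rangle}$,
we obtain
\[
\KL(f\|f')\le e^2\int\frac{(f-f')^2}{\varphi_1}
=e^2\sum_{l\ge1}\frac{\vartheta^{2l}\|\Delta_l\|^2}{l!}
\le4e^2\vartheta^2\Bigl(e^4\lambda^{2k+2}+\frac1n\Bigr).
\]
Take $\mu=N^{-d}\sum_Qg^*_\#\nu_Q$. Affine invariance and joint convexity of
relative entropy give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Put $\mathcal K(s)=\KL(p_s\|p_s^\mu)$ and $\cD=\cD_{\tau_j}(\mu)$. Both densities
solve $\partial_sp=s\Delta p$. They have Gaussian tails and scores of linear
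growth, so integration by parts gives
\[
\mathcal K'(s)=-s\int\|\nabla\log p_s-\nabla\log p_s^\mu\|^2p_s .
\]
By \eqref{eq:score}, $\cR_{I_j}(v^\mu)=-\int_{s(I_j)}s\,\mathcal K'(s)\,ds$. For
$j\ge1$ we have $s(I_j)\subset[|I_j|,4|I_j|]$, so this is at most
$4|I_j|\mathcal K(|I_j|)\le4|I_j|\cD$. For $j=0$ the range is $s>1$, where
$\mathcal K(s)\le\cD/s^2$. The integral then equals
$\mathcal K(1)+\int_1^\infty\mathcal K\le2\cD=4|I_0|\cD$.
\end{proof}

\subsection{Networks for constructible functions}

In this subsection, constants may depend on the function being approximated. A
family of ReLU networks indexed by $\eta\in(0,1/2]$ is \emph{small} if its depth,
its number of parameters and the logarithm of its weight bound are
$O(\log^c(1/\eta))$ for some $c$. Smallness is preserved when $\eta$ is replaced
by $\eta^C$, under a fixed number of compositions, and under parallelization of
polylogarithmically many copies.

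\paragraph{Elementary modules.}
Small families approximate the following functions uniformly within $\eta$:
\begin{itemize}
\item multiplication on $[-1/\eta,1/\eta]^2$;
\item on a fixed closed cube, any function analytic in a neighborhood of it;
\item $1/z$, $z^{1/k}$ and $\log z$ on $[\eta,1/\eta]$, and $e^z$ on
$(-\infty,0]$.
\end{itemize}
The first is the construction of \citet[Proposition~3]{yarotsky}, rescaled. For
the second, take a fixed piecewise linear partition of unity subordinate to boxes
on which the Taylor series converge geometrically. Truncate the series at degree
$O(\log(1/\eta))$ and evaluate them by multiplications; compare \citet{opschoor}.
The same construction on $O(\log(1/\eta))$ dyadic or unit intervals gives the
third. Maxima, minima and scalar clipping are exact.

\paragraph{Facts from subanalytic geometry.}
A \emph{restricted analytic function} agrees on $[-1,1]^k$ with a function
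analytic near that cube, and is zero elsewhere. A function is \emph{globally
subanalytic} if it is definable in the real field with all restricted analytic
functions. This class contains the semialgebraic functions and is closed under
composition. A function is \emph{constructible} if it is a finite sum of finite
products of globally subanalytic functions and logarithms of positive globally
subanalytic functions. We use three published results.

\begin{enumerate}
\item[(F1)] Every globally subanalytic function on $\R^\ell$ is a finite
composition of coordinates, constants, sums, products, restricted analytic
functions, and the maps $1/z$ (with $1/0=0$), $z_+^{1/k}$ and
$\mathbf 1_{\{z>0\}}$. Indeed, it is piecewise given by such terms
\citep[Corollary~2.15]{dmm}. The pieces are described by signs of such terms, by
the quantifier elimination of \citet{denef}; see \citet[Section~2]{dmm}.
\item[(F2)] If $f(x,u)$ is globally subanalytic and integrable in $u$ for every
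$x$, then $x\mapsto\int f(x,u)\,du$ is constructible
(\citealp{clr}; \citealp[Theorem~1.3]{cm}).
\item[(F3)] A globally subanalytic function of one variable is given on some
interval $(0,\lambda_0)$ by a convergent Puiseux series, with finitely many
negative powers \citep{vdd}.
\end{enumerate}

\begin{lemma}[Lipschitz constructible functions]\label{lem:tame}
Let $F:\R^\ell\to\R$ be constructible and Lipschitz. Then a small family
approximates $F$ uniformly within $\eta$ on $[-1/\eta,1/\eta]^\ell$.
\end{lemma}

\begin{proof}
Let $\nu$ be the probability measure with density proportional to
$(1+\|x\|^2)^{-\ell}$. Call $f$ \emph{approximable} if some small family
$\phi_\eta$ satisfies $\nu\{|f-\phi_\eta|>\eta\}\le\eta$.

\medskip\noindent\textbf{Step 1: Polynomial tails.}
Let $f$ be globally subanalytic, and put
\[
V(\lambda)=\nu\{0<|f|<\lambda\ \text{ or }\ |f|>1/\lambda\}.
\]
By (F2), $V$ is constructible. By (F3), it is near zero a polynomial in
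$\log\lambda$ whose coefficients are Puiseux series. So either $V$ vanishes near
zero, or $V(\lambda)\sim c\lambda^a\log^b(1/\lambda)$ with an integer $b\ge0$.
Since $V(\lambda)\to0$ as $\lambda\downarrow0$, we must have $a>0$. In both cases
$V(\lambda)\le C\lambda^{a'}$ for some $a'>0$.

\medskip\noindent\textbf{Step 2: Approximation in measure.}
We show by induction on the composition in (F1) that globally subanalytic
functions are approximable. Coordinates and constants are exact. Let
$f=\Omega(f_1,\dots,f_k)$, where $\Omega$ is one of the listed operations and the
$f_i$ are globally subanalytic and approximable. Take $\lambda=\eta^C$ with $C$
large. By Step~1, outside a set of measure $\eta/2$, each of $f_i$, $f_i-1$ and
$f_i+1$ is either zero or has modulus in $[\lambda,1/\lambda]$. Outside that set,
$f=\Omega_\lambda(f_1,\dots,f_k)$, where $\Omega_\lambda$ is defined as follows.
\begin{itemize}
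\item For a sum or a product, clip the arguments to $[-1/\lambda,1/\lambda]$.
\item For $1/z$, $z_+^{1/k}$ and $\mathbf 1_{\{z>0\}}$, all of which vanish at
zero, multiply by a piecewise linear cutoff. The cutoff is one for
$\lambda\le|z|\le1/\lambda$, and zero for $|z|\le\lambda/2$ and for
$|z|\ge2/\lambda$.
\item For a restricted analytic function, multiply its analytic extension by a
piecewise linear cutoff. The cutoff is one for $\|z\|_\infty\le1$ and zero for
$\|z\|_\infty\ge1+\lambda$.
\end{itemize}
Each $\Omega_\lambda$ is globally Lipschitz with constant $\lambda^{-O(1)}$. A
small family approximates it within $\eta/2$ on the whole space: evaluate an
elementary module at a clipped argument and multiply by the cutoff, treating the
two signs separately for $1/z$. Compose this network with the approximants of the
$f_i$ at accuracy $\eta^{C'}$, with $C'$ large. The error is at most $\eta$
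outside a set of measure $\eta$, which completes the induction.

The second construction also shows that $\log f$ is approximable when $f$ is
positive and globally subanalytic. The construction for sums and products needs
only that the arguments be at most $\eta^{-C}$ in modulus outside a set of
measure $\eta/2$. This property holds for such logarithms and is preserved by
sums and products. Hence $F$ is approximable.

\medskip\noindent\textbf{Step 3: Removing the exceptional set.}
We take a median of shifted copies, a randomized form of a device of \citet{lu}.
Let $\phi$ be the approximant of $F$ at accuracy $\eta'=c\eta^{3\ell}$. Fix
$x\in[-1/\eta,1/\eta]^\ell$, and let $\omega$ be uniform on $[-\eta,\eta]^\ell$.
The density of $\nu$ is $\gtrsim\eta^{2\ell}$ on $x+[-\eta,\eta]^\ell$. For small
$c$, it follows that $|\phi(x+\omega)-F(x+\omega)|\le\eta'$ with probability at
least $3/4$. On that event, $|\phi(x+\omega)-F(x)|\le C\eta$.

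Take an odd number $k$ of independent shifts, and let $\psi(x)$ be the median of
the values $\phi(x+\omega_i)$. Hoeffding's inequality gives
$|\psi(x)-F(x)|\le C\eta$ with probability at least $1-e^{-k/8}$. Because the
family is small, $\phi$ is $B$-Lipschitz for some
$1\le B\le\exp(O(\log^c(1/\eta)))$, and so is $\psi$. The cube has an
$\eta/B$-net whose log-cardinality is polylogarithmic in $1/\eta$. By a union
bound, some choice of polylogarithmically many shifts works on the whole net.
Then $|\psi-F|\le C\eta$ on the cube. The median is computed exactly by a sorting
network with $O(k^2)$ comparisons, so $\psi$ is small. Rescaling $\eta$ finishes
the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logpart}]
The function $\mathsf m(\theta)=\max_{u\in[0,1]^d}\langle\theta,T(u)\rangle$ is
semialgebraic and Lipschitz. The function $\chi(w)=e^w(1-|w|)_+$ is Lipschitz. It
is also globally subanalytic, because it uses the exponential only on $[-1,1]$.
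By (F2),
\[
G_\gamma(\theta,z)=\int_{[0,1]^d}u^\gamma\,
\chi\bigl(\langle\theta,T(u)\rangle-\mathsf m(\theta)+z\bigr)\,du
\]
is constructible, and it is Lipschitz. Lemma~\ref{lem:tame} applies to
$\mathsf m$ and to the $G_\gamma$, which are finitely many functions determined
by $(d,\beta)$.

For $w\le0$ we have
$\sum_{k\ge0}e^{-k}\chi(w+k)=e^w\sum_{k\ge0}(1-|w+k|)_+=e^w$. Therefore
\[
Z_\gamma(\theta):=\int_{[0,1]^d}u^\gamma
e^{\langle\theta,T(u)\rangle-\mathsf m(\theta)}du
=\sum_{k\ge0}e^{-k}G_\gamma(\theta,k).
\]
The $G_\gamma$ are bounded. Keeping $O(\log(1/\eta))$ terms gives a small family
that approximates $Z_\gamma$ within $\eta^C$ on $\{\|\theta\|_\infty\le1/\eta\}$,
for any fixed $C$. On this set $u\mapsto\langle\theta,T(u)\rangle$ is
$O(1/\eta)$-Lipschitz. Integrating over a subcube of side $\eta$ that contains a
maximizer gives $c\eta^d\le Z_0\le1$. Finally, $\Phi=\mathsf m+\log Z_0$ and
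$\partial_\gamma\Phi=Z_\gamma/Z_0$. The elementary modules compute these within
$\eta$ when $C$ is large.
\end{proof}

\subsection{Neural realization of the surrogate velocity}

\begin{lemma}\label{lem:mixture}
Let $\mu$ be a polynomial mixture with $K'$ pieces, where
$\log K'\lesssim\Lambda$. There is $f\in\mathrm{NN}(L,S)$, with
$L\lesssim\Lambda^c$ and $S\lesssim DK'\Lambda^c$, such that
$\|f-v^\mu\|\le1/n$ on $\cB(0,R)\times[0,t_J]$.
\end{lemma}

\begin{proof}
Write $P_i(u)=\sum_\gamma p_{i\gamma}u^\gamma$. Equivalence of norms on scalar
polynomials, applied to each one-dimensional projection of $P_i$, gives
$\|p_{i\gamma}\|\lesssim1$. Define $\theta_i=\theta_i(x,t)$ by
\[
\langle\theta_i,T(u)\rangle
=\frac t{q_t}\langle x,P_i(u)\rangle-\frac{t^2}{2q_t}\|P_i(u)\|^2 .
\]
For $B=e^{C\Lambda}$ with $C$ large, the quantities $n,D,K',R,|a_t|,b_t,1/q_t$,
$\|\theta_i\|$ and $|\Phi(\theta_i)|$ are all at most $B$ on the stated domain.
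By \eqref{eq:post}, the posterior weight of piece $i$ is proportional to
$w_ie^{\Phi(\theta_i)}$. The pieces with $w_i<e^{-4B}$ have total posterior
weight at most $K'e^{-2B}$. Deleting them changes $v^\mu$ by at most $1/(2n)$.

For the remaining pieces put $z_i=\log w_i+\Phi(\theta_i)\in[-5B,B]$ and
$\bar z=\max_iz_i$. The velocity of the remaining mixture is
\[
a_tx+b_t\,
\frac{\sum_ie^{z_i-\bar z}\sum_{|\gamma|\le r_\beta}
p_{i\gamma}\,\partial_\gamma\Phi(\theta_i)}{\sum_ie^{z_i-\bar z}},
\]
and the denominator lies in $[1,K']$.

This formula is evaluated in a bounded number of stages. They consist of affine
maps with $O(DK')$ nonzero entries, one exact maximum, and $O(DK')$ modules for
products, reciprocals, exponentials, $\Phi$ and $\nabla\Phi$. Both $\Phi$ and
$\nabla\Phi$ are globally Lipschitz, since their derivatives are a mean and a
covariance of the bounded vector $T$. Thus every stage has inputs bounded by
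$B^C$ and is $B^C$-Lipschitz within distance $B^{-C}$ of its exact input.
Accuracy $B^{-C'}$ in each module, with $C'$ large, gives total error at most
$1/(2n)$.

By Proposition~\ref{prop:logpart}, each module has depth, size and log-weights
$\lesssim\Lambda^c$. The maximum has depth $O(\log K')$ and size $O(K')$.
Carrying $O(DK')$ values through identity layers costs $O(DK'\Lambda^c)$
parameters. Enlarging $L\lesssim\Lambda^c$ ensures that all weights are at most
$2^L$.
\end{proof}

\section{Proofs for Generalization}\label{app:gen}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:oracle}. Put
$\varepsilon_\delta=D\Lambda\log(1/\delta)/n$, fix $j$, and write $\tau=\tau_j$.
For all $k,N$ satisfying \eqref{eq:adm}, Theorem~\ref{thm:approx} gives
\begin{equation}\label{eq:master}
\frac{\cR_{I_j}(\widehat v)}{|I_j|}\lesssim
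\Bigl(\frac{AN^{-\beta}}\tau\Bigr)^{2k+2}
+D^2\Lambda^c\binom{D+k}k\frac{N^d}n+\varepsilon_\delta .
\end{equation}
If $\binom{D+k}kN^d>n$, this follows from \eqref{eq:trivial} instead.

\medskip\noindent\textbf{Step 1: Part (b).}
Take $k=0$ and $N=\lceil(n(1+H)^2/\tau^2)^{1/(2\beta+d)}\rceil$. Then
$(AN^{-\beta}/\tau)^2\le C_0^2DN^d/n$. If \eqref{eq:adm} fails, this forces
$DN^d/n\gtrsim1$, and \eqref{eq:master} again follows from \eqref{eq:trivial}.
Taking the minimum with \eqref{eq:trivial} gives
\begin{equation}\label{eq:block1}
\cR_{I_j}(\widehat v)\lesssim|I_j|\bigl\{D^2(1+H)^{\frac{2d}{2\beta+d}}
\Lambda^c\,\bar E_n(\tau_j)+\varepsilon_\delta\bigr\}.
\end{equation}
The supremum of $\tau\bar E_n(\tau)$ over $\sigma\le\tau\le1$ is attained at
$\tau=1$ if $d\le2\beta$, and at $\sigma\vee\tg$ otherwise. Sum \eqref{eq:block1}
over the $J\lesssim\Lambda$ intervals, using $|I_j|\le\tau_j$ for the first term
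and $\sum_j|I_j|\le1$ for the second. Adding the terminal interval from
\eqref{eq:trivial} proves (b).

\medskip\noindent\textbf{Step 2: Part (a).}
Take $N=\lceil(2A/\tau)^{1/\alpha}\rceil$ and $k=\lceil\log n\rceil$. The first
term of \eqref{eq:master} is at most $4^{-k}\le1/n$, and
$\binom{D+k}k\le(k+1)^D\le(2\Lambda)^D$. Taking the minimum with
\eqref{eq:block1} gives
\begin{equation}\label{eq:block2}
\cR_{I_j}(\widehat v)\lesssim|I_j|\bigl\{C'\Lambda^{D+c}E_n(\tau_j)
+\varepsilon_\delta\bigr\}.
\end{equation}
Since $|I_j|E_n(\tau_j)\le\rho_n(\sigma)$, summation proves (a).

\medskip\noindent\textbf{Step 3: Part (c).}
We may decrease $\kappa$ so that $\kappa\le1/(2\beta+d-2)$. Put
$\kappa'=\kappa(d-1)/d>0$. Evaluating \eqref{eq:rate} at $n^{-\kappa}$ shows that
$\rho_n(\sigma)\ge n^{\kappa'd-1}$. Take
\[
N=\lceil A/(\tau\wedge n^{-\kappa'})\rceil,\qquad
k=\lceil1/(2\kappa'(\beta-1))\rceil .
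\]
Then \eqref{eq:adm} holds and
$AN^{-\beta}/\tau\le N^{1-\beta}\le n^{-\kappa'(\beta-1)}$. So the first term of
\eqref{eq:master} is at most $1/n$. The second is at most
$D^2\Lambda^c(D+1)^k(2A)^d\{\tau^{-d}/n+\rho_n(\sigma)\}$. Taking the minimum
with \eqref{eq:block1} gives
\[
\cR_{I_j}(\widehat v)\lesssim|I_j|\bigl[\{D(2+H)\Lambda\}^{c_\kappa}
\{E_n(\tau_j)+\rho_n(\sigma)\}+\varepsilon_\delta\bigr].
\]
Summation proves (c), after enlarging $c_\kappa$.
\end{proof}

\subsection{The oracle inequality}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
All constants here are universal. By \eqref{eq:trivial}, it suffices to treat
$L,S\le n$.

\medskip\noindent\textbf{Step 1: Entropy.}
We discretize the parameters, as in \citet[Lemma~3]{suzuki}. After unused units
are removed, every width is at most $W=S+D+1$. Suppose the parameters change by
at most $h$. By induction over the layers, the output on $\cB(0,R)\times[0,1]$
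changes by at most $h\sqrt D\,L(R+1)\{(W+1)2^L\}^L$. There are at most
$L\{L(W+1)^2\}^S$ choices of depth and support. Hence $\cV(L,S)$ has an internal
$1/n$-net for the supremum norm on $\R^D\times[0,1]$, of log-cardinality
$\lesssim SL^2\Lambda$.

\medskip\noindent\textbf{Step 2: Uniform concentration.}
Fix $j$, and let $P$ denote expectation over $(X_1,X_0,T)$ with
$T\sim\operatorname{Unif}(I_j)$. For a function $F$ of this triple, let $P_nF$ be
the average used in $\widehat{\mathcal L}_j$. It is a mean of $n$ i.i.d.\ terms
$F_i$ with expectation $PF$. For every $M$ and every convex $\psi$, Jensen's
inequality gives $\E\psi(F_i)\le P\psi(F)$.

Put $\bar Y=\clip Y$, $\bar v=\E[\bar Y\mid X_T,T]$ and
$\Delta_v=\|\bar Y-v\|^2-\|\bar Y-\bar v\|^2$. Then
\[
P\Delta_v=P\|v-\bar v\|^2,\qquad
|\Delta_v|\le4R\|v-\bar v\|\le8R^2,\qquad
P\Delta_v^2\le16R^2P\Delta_v .
\]
By Bernstein's inequality, a fixed $v$ satisfies
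$|(P_n-P)\Delta_v|\le\frac12P\Delta_v+CR^2z/n$ with probability at least
$1-2e^{-z}$. Also $|\Delta_v-\Delta_{v'}|\le4R\|v-v'\|$. Take a union bound over
the nets and over $j,L,S$, and put $\varepsilon=R^2\{\Lambda+\log(1/\delta)\}/n$.
If $C_{\rm pen}$ is large, then with probability at least $1-\delta/2$,
\begin{equation}\label{eq:dev}
|(P_n-P)\Delta_v|\le\tfrac12P\Delta_v+\operatorname{pen}(L,S)+C\varepsilon
\quad\text{for all $j$, all $L,S\le n$ and all $v\in\cV(L,S)$.}
\end{equation}
By \eqref{eq:zeta}, $\E e^{nP_n\zeta}\le(\E e^\zeta)^n\lesssim1$. So with
probability at least $1-\delta/2$, we also have $RP_n\zeta\lesssim\varepsilon$
for all $j$.

\medskip\noindent\textbf{Step 3: Comparison.}
Replacing $Y$ by $\bar Y$ changes
$\widehat{\mathcal L}_j(\widehat v)-\widehat{\mathcal L}_j(v)$ by at most
$4RP_n\zeta$. Let $(\widehat L,\widehat S)$ be the selected pair. Minimality in
\eqref{eq:erm} gives
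\[
P_n\Delta_{\widehat v}+\operatorname{pen}(\widehat L,\widehat S)
\le P_n\Delta_v+\operatorname{pen}(L,S)+C\varepsilon .
\]
Applying \eqref{eq:dev} to both sides yields
$\frac12P\Delta_{\widehat v}\le\frac32P\Delta_v+2\operatorname{pen}(L,S)
+C\varepsilon$. Finally, $P\|\bar v-v^*\|^2\le\E\zeta^2\lesssim1/n$ and
$\cR_{I_j}(v)=|I_j|P\|v-v^*\|^2$.
\end{proof}

\section{Proof of the Minimax Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $(d,\beta,D,H)$. For $x\in(0,1]$, let
$\lfloor x\rfloor_2$ be the largest integer power of two not exceeding $x$. Fix
$h\in(0,1]$ with $h\ge\sigma$, and put $\eta=\lfloor h^{1/\alpha}\rfloor_2$.
Divide $[0,1]^d$ into \emph{small cubes} of side $\eta$, with centers $z_i$.

\medskip\noindent\textbf{Step 1: A base generator that spreads its mass.}
We construct $g_0$ such that $2g_0\in\cG$ and
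$\|g_0(u)-g_0(u')\|\le\|u-u'\|_\infty^\alpha/8$. In addition, with
$y_i=g_0(z_i)$, at least half of the indices $i$ will satisfy
\begin{equation}\label{eq:spread}
\sum_{i'}\exp\{-\|y_i-y_{i'}\|^2/(20h^2)\}\le C .
\end{equation}
For $\beta\ge1$, take $g_0(u)=(c_0u,0)$ with $c_0$ small. For $\beta<1$, we use a
random lacunary series in the manner of \citet{kahane}:
\[
g_0(u)=c_0\sum_{l\ge0}2^{-l\beta}\sum_{b=1}^d
\{\xi_{lb}\cos(2^lu_b)+\xi'_{lb}\sin(2^lu_b)\},
\]
where the coefficients are independent and uniform on $[-1,1]^D$. Since
$\sum_l2^{-l\beta}(1\wedge2^lx)\lesssim x^\beta$, the first two properties hold
for every realization when $c_0$ is small.

Let $x=\|z_i-z_{i'}\|_\infty>0$. Choose a coordinate $b$ attaining this norm and
$l\ge0$ with $2^lx\in[1,2)$. One of $\cos(2^lu_b)$ and $\sin(2^lu_b)$ changes by
at least $\sqrt2\sin(1/2)$ between $z_i$ and $z_{i'}$. Conditionally on all
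coefficients except the corresponding one, $y_i-y_{i'}$ has a density bounded by
$Cx^{-\beta D}$. The expectation of the term $i'$ in \eqref{eq:spread} is
therefore $\lesssim h^Dx^{-\beta D}\lesssim(\eta/x)^{\beta D}$. These terms have
a bounded sum over the grid, because $\beta D>d$. For some realization, the
average over $i$ of the left side of \eqref{eq:spread} is thus bounded. Markov's
inequality gives the claim.

\medskip\noindent\textbf{Step 2: The hypercube.}
Let $\varepsilon\in[\eta,1]$ be a power of two, and let $\mathbf e$ be a
coordinate vector. We require that
\begin{equation}\label{eq:flat}
\varepsilon=\eta,\qquad\text{or}\qquad\beta\ge1\text{ and }
\mathbf e=\mathbf e_{d+1}.
\end{equation}
Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\int\psi\ge7/8$. For
each grid cube $Q$ of side $\varepsilon$, let $\psi_Q$ be $\psi$ rescaled to $Q$.
For $\omega=(\omega_Q)$ with entries in $\{0,1\}$, define
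\[
g_\omega=g_0+a\,\mathbf e\sum_Q\omega_Q\psi_Q,\qquad
0<a\le c_1(\varepsilon^\beta\wedge h).
\]
If $c_1\le1/8$ is small enough, every $g_\omega$ belongs to $\cG$.

Call $i$ \emph{active} if it satisfies \eqref{eq:spread} and $\sum_Q\psi_Q$ has
average at least $1/2$ on the $i$th small cube. The second condition fails for at
most a quarter of the indices. So there are at least $\eta^{-d}/4$ active
indices. Put $B_i=y_i+[-h,h]^D$. By \eqref{eq:spread}, each point of $\R^D$ lies
in a bounded number of the boxes $B_i$ with $i$ active.

\medskip\noindent\textbf{Step 3: Separation of the scores.}
Let $s\in[h,2h]$ and $\tau^2=\sigma^2+s^2\in[h^2,5h^2]$. Write $p_\omega$ for the
density $p_s$ under $g_\omega$. Let $i$ be active and $y\in B_i$. For $u$ in the
small cube $i'$ we have $\|g_\omega(u)-y_{i'}\|\le h/4$, and hence
\[
\|y-g_\omega(u)\|^2\ge\tfrac12\|y_i-y_{i'}\|^2-(\sqrt D+1)^2h^2 .
\]
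With \eqref{eq:spread}, this bounds $p_\omega(y)$ from above. The small cube $i$
alone bounds it from below. Thus, for every $\omega$,
\begin{equation}\label{eq:dens}
p_\omega\asymp\eta^dh^{-D}\quad\text{on }B_i .
\end{equation}

Let $Q$ contain the small cube $i$. Let $\omega,\omega'$ differ only at $Q$, with
$\omega'_Q=1$. Then
\[
p_{\omega'}(y)-p_\omega(y)=\int_Q\int_0^{a\psi_Q(u)}
\frac{\langle y-g_0(u),\mathbf e\rangle-\vartheta}{\tau^2}\,
\varphi_\tau(y-g_0(u)-\vartheta\mathbf e)\,d\vartheta\,du .
\]
By \eqref{eq:flat}, the numerator is within $h/4$ of
$w=\langle y-y_i,\mathbf e\rangle$. If $w\le-h/2$, then
$p_{\omega'}(y)\le p_\omega(y)$. If $w\ge h/2$ and $y\in B_i$, the integrand is
positive, and the small cube $i$ contributes $\gtrsim(a/h)\eta^dh^{-D}$. In that
case \eqref{eq:dens} gives
\[
\log(p_{\omega'}/p_\omega)\ge(p_{\omega'}-p_\omega)/p_{\omega'}\gtrsim a/h .
\]
So $\log(p_{\omega'}/p_\omega)$ increases by $\gtrsim a/h$ along every segment
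that crosses $B_i$ in direction $\mathbf e$. The Cauchy--Schwarz inequality on
these segments and \eqref{eq:dens} give
\begin{equation}\label{eq:sep}
\int_{B_i}\|\nabla\log p_{\omega'}-\nabla\log p_\omega\|^2
(p_\omega\wedge p_{\omega'})
\gtrsim h^{D-1}\cdot\frac{a^2}{h^3}\cdot\eta^dh^{-D}=\frac{\eta^da^2}{h^4}.
\end{equation}

\medskip\noindent\textbf{Step 4: Assouad's argument.}
Suppose that, whenever $\omega$ and $\omega'$ differ in one entry, the laws of
the $n$ observations are within $3/4$ in total variation. For an estimator
$\check v$, set
\[
L_i(\omega)=\int_h^{2h}s^2\int_{B_i}
\|\mathsf s_{\check v}-\nabla\log p_\omega\|^2p_\omega\,dy\,ds .
\]
By \eqref{eq:score} and bounded overlap, the risk under $g_\omega$ is
$\gtrsim\sum_{i\text{ active}}L_i(\omega)$. For the pair in Step~3,
\eqref{eq:sep} gives $L_i(\omega)+L_i(\omega')\gtrsim\eta^da^2/h$ for every value
of $\check v$. The two sample laws share mass at least $1/4$, so
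$\E_\omega L_i(\omega)+\E_{\omega'}L_i(\omega')\gtrsim\eta^da^2/h$. Averaging
over $\omega$ and summing over the active indices gives
\begin{equation}\label{eq:assouad}
\max_\omega\E_\omega\cR(\check v)\gtrsim a^2/h .
\end{equation}

\medskip\noindent\textbf{Step 5: The scale $h=\sigma\vee\tg$.}
Take $\mathbf e=\mathbf e_{d+1}$, $a=c\,h\sqrt{E_n(h)}$ and
$\varepsilon=\lfloor\varepsilon_0\rfloor_2$, where
\[
\varepsilon_0=(nE_n(h))^{-1/d}=h^{1/\alpha}\vee(h^2/n)^{1/(2\beta+d)} .
\]
Then $\varepsilon\ge\eta$, with equality when $\beta\le1$, so \eqref{eq:flat}
holds. Also $a\le ch$ and
$a^2=c^2h^2\varepsilon_0^{-d}/n\le c^2\varepsilon_0^{2\beta}$. So $a$ is
admissible for small $c$.

If $h=\tg$, then $\varepsilon^d\le1/n$. Under the natural coupling, two
neighboring samples coincide unless some latent variable falls in $Q$. Their
total variation distance is at most $1-(1-1/n)^n\le3/4$. If $h=\sigma$, convexity
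bounds the relative entropy between the samples by
$n\varepsilon^da^2/(2\sigma^2)\le c^2/2$, and Pinsker's inequality applies. In
both cases \eqref{eq:assouad} gives a lower bound of order $hE_n(h)$.

\medskip\noindent\textbf{Step 6: The scale $h=\td$, when $\beta>1$ and
$\sigma\le\td$.}
Take $\mathbf e=\mathbf e_1$, $\varepsilon=\eta$ and $a=c\varepsilon^\beta$. Then
$g_\omega=(c_0F_\omega,0)$, where
$F_\omega(u)=u+(a/c_0)\mathbf e_1\sum_Q\omega_Q\psi_Q(u)$. For small $c$, the map
$F_\omega$ is a diffeomorphism of each cube $Q$ onto itself, with Jacobian
$1+O(a/\varepsilon)$.

Suppose $\omega$ and $\omega'$ differ only at $Q$. The laws of $F_\omega(U)$ and
$F_{\omega'}(U)$ agree outside $Q$, and on $Q$ their densities are $1$ and
$1+O(a/\varepsilon)$. Bounding relative entropy by $\chi^2$ and using data
processing, the relative entropy between the samples is
\[
\lesssim n\varepsilon^{d-2}a^2\le c^2nh^{2\beta+d-2}=c^2 .
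\]
For small $c$, \eqref{eq:assouad} gives a lower bound of order
$h^{2\beta-1}=hE_n(h)$.

The supremum in \eqref{eq:rate} is attained at one of the scales of Steps~5
and~6. This proves the theorem.
\end{proof}

\section{Auxiliary Result for Distributional Convergence}

\begin{lemma}[Error of the filtered field]\label{lem:filter}
For $t<t_J$,
\[
\mathsf N_t(\widetilde v-v^*)\lesssim\Lambda^2R^3
\bigl\{\|\widehat v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}+n^{-1}\bigr\}.
\]
\end{lemma}

\begin{proof}
Write $X_t=tG+\sqrt{q_t}\,W$, where $G=g^*(U)$ and $W$ is standard Gaussian, and
let $Z$ be independent of $(G,W)$. We have
$\nabla\log\pi_t(X_t)=-q_t^{-1/2}\E[W\mid X_t]$ and $1-t\le\sqrt{q_t}$. Therefore
\begin{equation}\label{eq:N}
\mathsf N_t(f)\le\E\bigl[(1+\|W\|)\|f(X_t)\|\bigr]
+(1-t)\,\E|\nabla\cdot f(X_t)| .
\end{equation}
Put $\lambda=h_t/\sqrt{q_t}\le1/(16R^2)$ and $f=\widehat v-v^*$ at time $t$. Then
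$\widetilde v-v^*=\mathsf K_tf+(\mathsf K_tv^*-v^*)$.

\medskip\noindent\textbf{Step 1: The estimation error.}
Let $X^{(i)}=X_t+\theta_ih_tZ$. Given $G$, both $X^{(i)}$ and $X_t$ are Gaussian
with the same mean, and their variances have ratio $1+\theta_i^2\lambda^2$. By
convexity,
\[
1+\chi^2(\operatorname{Law}(X^{(i)})\,\|\,\pi_t)\le(1-\lambda^4)^{-D/2}\le2 .
\]
Hence $\E\|f(X^{(i)})\|\le\sqrt2\|f\|_{L^2(\pi_t)}$. On the event
$\|W\|\vee\|Z\|>R$, use the bound $\|f(x)\|\le R+3n(1+\|x\|)$, the
Cauchy--Schwarz inequality and \eqref{eq:tail}. This gives
\[
\E\bigl[(1+\|W\|+\|Z\|)\|f(X^{(i)})\|\bigr]\lesssim R\|f\|_{L^2(\pi_t)}+n^{-1}.
\]
Gaussian integration by parts gives
\[
\nabla\cdot\mathsf K_tf(x)=\sum_i\frac{w_i}{\theta_ih_t}\,
\E\langle Z,f(x+\theta_ih_tZ)\rangle .
\]
By \eqref{eq:cheb} and \eqref{eq:N},
$\mathsf N_t(\mathsf K_tf)\lesssim\ell^2R^2\{R\|f\|_{L^2(\pi_t)}+n^{-1}\}$.

\medskip\noindent\textbf{Step 2: The bias of the filter.}
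We use the local analyticity argument of \citet[Theorem~3.1]{gaoA}, along a line.
Consider the event on which $\|Z\|\le R$ and
$\E[e^{\|W\|^2/4}\mid X_t]\le e^{R^2/4}$. Since $\E e^{\|W\|^2/4}=2^{D/2}$, its
complement has probability at most $2e^{-20\Lambda}$. Fix a value $(x,z)$ of
$(X_t,Z)$ in this event, and write $\E_x$ for expectation given $X_t=x$. For real
$\theta$ and bounded $F$, Bayes' formula gives
\[
\E[F(G)\mid X_t=x+\theta h_tz]
=\frac{\E_x[F(G)e^{-\theta\lambda\langle z,W\rangle}]}
{\E_x[e^{-\theta\lambda\langle z,W\rangle}]} .
\]
For complex $|\theta|\le4$ we have
$|\theta\lambda\langle z,W\rangle|\le\|W\|/(4R)\le\frac18+\|W\|^2/(8R^2)$. By
Jensen's inequality, $\E_xe^{|\theta\lambda\langle z,W\rangle|}\le e^{1/4}<3/2$.
The denominator is therefore within $1/2$ of one. When $\|F\|\le1$, the ratio is
holomorphic and bounded by $3$ on this disc.

By Lemma~\ref{lem:pop},
$\nabla\cdot m_t=(t/q_t)\{\E[\|G\|^2\mid X_t=\cdot\,]-\sum_bm_{t,b}^2\}$. So
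along the line, both $m_t$ and $\nabla\cdot m_t$ extend holomorphically to the
disc and are bounded there by $12/q_t$. Let $\Psi$ be either of these functions.
Cauchy's estimates and \eqref{eq:cheb} give
\[
\Bigl\|\sum_iw_i\Psi(x+\theta_ih_tz)-\Psi(x)\Bigr\|\lesssim\ell\,4^{-2\ell}/q_t .
\]
Outside the event, the left side is $\lesssim\ell/q_t$, because
$\|\Psi\|\le1/q_t$ on $\R^D$. It follows that
$\|\mathsf K_t\Psi-\Psi\|_{L^2(\pi_t)}\lesssim\ell n^2e^{-10\Lambda}$.

The filter preserves affine maps and commutes with derivatives, so
$\mathsf K_tv^*-v^*=b_t(\mathsf K_tm_t-m_t)$. By \eqref{eq:N} and the
Cauchy--Schwarz inequality,
\[
\mathsf N_t(\mathsf K_tv^*-v^*)\lesssim\sqrt D\,\ell n^3e^{-10\Lambda}
\lesssim1/n .
\]
Adding the two steps proves the lemma.
\end{proof}

\end{document}
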